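# Recovering a Nonnegative Max-Heap from Gaussian Samples: A Sharp Threshold for Dimension-Free Algorithms on Wide Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear regression with an i.i.d. Gaussian design when the coefficient vector is a $k$-sparse nonnegative max-heap on a tree with $p$ nodes and at most $b$ children per node. We ask how many samples are needed when the tree is too large to scan. For every fixed $b\ge 64$, the threshold is $2k\log b$. From $(2\log b+\varepsilon)k$ noiseless samples, our algorithm recovers any fixed such heap to inverse-polynomial relative error, with high probability. Its running time is polynomial in $k$ and independent of $p$, and it is stable under Gaussian noise. With $(2\log b-\varepsilon)k$ samples, on a complete $b$-ary tree with $d\gg\log k$ levels, any algorithm that reduces the squared error by a constant fraction must, in the worst case, touch $\exp(\Omega(\min\{d,k\}))$ features. This lower bound is unconditional. The threshold is the same for every $b\ge2$ if the support has at most $k/\log^4k$ leaves and $d\ge\log^5k$. For general supports and $2\le b<64$, we locate the threshold within an additive $2.1k$.

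## 1 Introduction

Features are often arranged in a hierarchy in which a child matters no more than its parent. Liu, Sun and Ye [15] model this by requiring the coefficient vector to be a nonnegative max-heap on a rooted tree $T=(V,E)$ with $p$ nodes:

$$P=\{\mathbf x\in\mathbb R^V:\ \mathbf x\ge0,\ x_v\ge x_w\text{ whenever $w$ is a child of $v$}\}.\tag{1}$$

They compute the Euclidean projection onto $P$, and their experiments with Gaussian designs show that the constraint saves samples. Their work leaves open how many samples an efficient method can save. It also treats all $p$ features, although $p$ may grow exponentially with the depth. In this paper, we study the sample size needed by methods that look at only a small part of the tree.

Let $P_k$ be the set of nonzero vectors in $P$ with at most $k$ nonzero entries. We call such a vector *thin* if its support has at most $k/\log^4k$ leaves. We observe

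$$\mathbf y=A\mathbf x+\nu\boldsymbol\xi_0\in\mathbb R^n,\tag{2}$$

where the entries of $A$ and $\boldsymbol\xi_0$ are independent standard Gaussians, and $\nu\ge0$ is unknown. An algorithm knows $\mathbf y$ and $k$. It may list the children of a node, and it may *read* the column of $A$ at any node. Real arithmetic, elementary functions and Gaussian sampling have unit cost. Logarithms are natural, and limits are taken as $k\to\infty$.

When $\nu=0$, exhaustive search identifies a fixed $\mathbf x$ from $k+1$ samples, while $\ell_1$ minimization needs about $2k\log(p/k)$ samples for $k\ll p$ [11]. Model-based compressive sensing recovers vectors supported on a rooted subtree from $O(k)$ samples when $b$ is fixed [4, 12]. Cartis and Thompson [9] obtain the explicit bound $50k$ for binary trees. These methods process all $p$ columns. Sublinear-time recovery is known for specially designed matrices [13], and exploring a hierarchy from its root is the basis of the active-set method in [3]. We know of no earlier work that identifies the optimal constant for a Gaussian design.

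Our main contribution is the following pair of results.

**Theorem 1.** *Fix $b\ge2$, $\gamma>0$ and $\alpha>\alpha_0$, where $\alpha_0$ and the class $\mathcal X$ are given by one of three cases:*

1. *$b\ge64$, $\mathcal X=P_k$, and $\alpha_0=2\log b$;*
2. *$\mathcal X$ is the set of thin vectors in $P_k$, and $\alpha_0=2\log b$;*
3. *$\mathcal X=P_k$, and $\alpha_0=2\log b+2.1$.*

*There is an algorithm using $k^{O(1)}$ operations with the following guarantee. For every finite tree with at most $b$ children per node, every fixed $\mathbf x\in\mathcal X$, and $n\ge\alpha k$, its output satisfies*

$$\|\hat{\mathbf x}-\mathbf x\|^2\le k^{-\gamma}\|\mathbf x\|^2+C\nu^2\tag{3}$$

*with probability $1-o(1)$. If $\nu=0$ and all nonzero entries exceed $2k^{-\gamma/2}\|\mathbf x\|$, one further least-squares step returns $\mathbf x$ exactly. The exponent, $C$, and the $o(1)$ term depend only on $b,\alpha,\gamma$.*

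**Theorem 2.** *Fix $b\ge2$, $0<\alpha<2\log b$ and $\tau>0$. There is $c>0$ such that the following holds. Let $T$ be the complete $b$-ary tree with $d$ levels, where $d/\log k\to\infty$, and let $n\le\alpha k$ and $\nu\ge0$. There is a distribution on $0/1$ vectors in $P_k$, with $\lceil k/d\rceil$ leaves, under which*

$$\|\hat{\mathbf x}-\mathbf x\|^2\ge(1-\tau)\|\mathbf x\|^2\quad\text{with probability }1-o(1)$$

*for every algorithm that reads at most $e^{c\min\{d,k\}}$ columns and outputs at most that many nonzero entries.*

Theorem 2 places no limit on computation. For $d\le k$, its bound on the number of columns is $p^{\Omega(1)}$. The hard vectors are thin when $d\ge\log^5k$. Thus, in cases 1 and 2, algorithms whose cost is polynomial in $k$ pass from recovering almost nothing to recovering almost everything at $n=2k\log b$. This is smaller than the $\ell_1$ threshold by a factor asymptotic to the depth $d$.

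The ordering in (1) is essential. Suppose that we only required the support to be a rooted subtree. One could put a unit coefficient at a random deep node and arbitrarily small coefficients on its ancestors. Every other column would then be nearly independent of $\mathbf y$, and a search would have no guidance.

Several ideas in the proofs come from earlier work. The link between denoising risk and sample thresholds is due to Donoho, Johnstone and Montanari [10]. We use the Gaussian conditioning technique of [6, 8], in an orthogonalized form close to that of Barron and Cho [5]. Our filter is built on a statistic of Shiryaev–Roberts type [16, 17]. The lower bound adapts the strong converse for Gaussian channels and is related to lower bounds for sequential decoding [14]. The constant $\sqrt{2\log2}$ appears in [2] as the threshold for detecting a path in a binary tree. The main new ingredient is Lemma 1. It shows that, for $b\ge64$, a heap of any shape and any amplitudes costs no more per node to denoise than a barely hidden path.

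In Section 2, we reduce regression to denoising. In Section 3, we construct the denoisers and complete the proof of Theorem 1. In Section 4, we prove Theorem 2 and show that the convex max-heap program does not reach the threshold. Section 5 concludes.

## 2 Aida: An Iterative Denoising Algorithm

In this section, we develop an algorithm called Aida, which turns a local denoiser into a regression method. We begin with two definitions. Throughout, $c$ and $C$ are positive constants that may change from line to line, and $\tilde O$ hides a fixed power of $\log k$.

**Definition 1.** *For $\mathbf x\in P_k$ with support $S$, the neighborhood $N_L(\mathbf x)$ consists of $S$ and all nodes at most $L$ levels below a node of $S$. It has at most $kb^{L+1}$ nodes.*

**Definition 2.** *Let $\mathcal X\subseteq P_k$ be closed under positive scaling, let $L=O(\log k)$, and let $\mathbf g\in\mathbb R^V$ be standard Gaussian. A pair $(\mathbf x',\mathbf u)$ is admissible for $(\mathbf x,\mathbf g)$ if*

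$$\mathbf x'=(1+\lambda)\mathbf x,\quad|\lambda|\le\log^{-4}k,\qquad |u_v-x'_v-g_v|\le\log^{-4}k\quad\forall v\in N_L(\mathbf x).$$

*A procedure $\eta$ using $k^{O(1)}$ operations is a denoiser of rate $R$ for $\mathcal X$ if the following holds for each $\mathbf x\in\mathcal X$ with probability $1-O(k^{-c})$. For all admissible pairs, $\eta$ inspects $\mathbf u$ only on $N_L(\mathbf x)$, and*

$$\|\eta(\mathbf u)-\mathbf x'\|^2\le Rk,\qquad\|\eta(\mathbf u)-\mathbf x'\|_\infty\le C\log k.$$

### 2.1 Proposed Algorithm

Algorithm 1 gives the pseudo code. Each round forms a vector $\mathbf u$ that behaves like $\mathbf x$ plus white noise, and denoises it. A better estimate lowers the noise in the next round. Almost all rows are reused in every round, and a small fresh block of rows supplies the required inner products. All QR factorizations have positive diagonal.

---

**Algorithm 1** An Iterative Denoising Algorithm: Aida

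**Input:** $\mathbf y$, access to $A$, a denoiser $\eta$, and $t_*=O(\log k)$
**Output:** $\hat{\mathbf x}=\mathbf x^{t_*+1}$

1. Keep $\lceil\alpha k\rceil$ rows. Split them into blocks $0,\dots,t_*$ of $m=\lfloor k/\log^2k\rfloor$ rows each, and a main block $A_*$ with the remaining $n_0$ rows. Set $\mathbf x^0=0$ and $\mathbf z_0=\mathbf y$.
2. **for** $t=0,\dots,t_*$ **do**
3. &emsp;Let $Q$ be the orthonormal QR factor of the main rows of $[\mathbf z_0,\dots,\mathbf z_t]$.
4. &emsp;Let $\hat U$ be the triangular QR factor of block $t$ of $m^{-1/2}[\mathbf z_0,\dots,\mathbf z_t]$.
5. &emsp;Set $\hat{\boldsymbol\psi}=\hat U^{-\top}\mathbf 1$, $\ \hat{\mathbf c}=\hat{\boldsymbol\psi}/\|\hat{\boldsymbol\psi}\|^2$, $\ \boldsymbol\beta=\hat U^{-1}\hat{\mathbf c}$, and $\hat\sigma_t=\|\hat{\mathbf c}\|/\sqrt{n_0}$.
6. &emsp;Define $\mathbf u=\sum_{j\le t}\beta_j\mathbf x^j+A_*^\top Q\hat{\mathbf c}/\sqrt{n_0}$, and set $\mathbf x^{t+1}=\hat\sigma_t\,\eta(\mathbf u/\hat\sigma_t)$.
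7. &emsp;Draw a standard Gaussian $\boldsymbol\xi_{t+1}$. Set $\omega_{t+1}=\hat\sigma_t\sqrt k/\log k$ and $\mathbf z_{t+1}=\mathbf y-A\mathbf x^{t+1}+\omega_{t+1}\boldsymbol\xi_{t+1}$.
8. **end for**

---

An entry of $\mathbf u$ is computed only when $\eta$ asks for it, and this takes one column of $A$. The total cost is therefore $k^{O(1)}$.

### 2.2 Justification

**Theorem 3.** *If $\eta$ has rate $R<\alpha$ for $\mathcal X$, then Aida satisfies (3) with probability $1-o(1)$ for every fixed $\mathbf x\in\mathcal X$, provided $t_*=\lceil C\log k\rceil$ with $C$ large enough.*

**Proof:** Append $\boldsymbol\xi_0,\dots,\boldsymbol\xi_{t_*+1}$ to $A$ as extra columns, indexed by new unit vectors $\boldsymbol\delta_0,\boldsymbol\delta_1,\dots$. Call the resulting Gaussian matrix $\bar A$. Then $\mathbf z_j=\bar A\mathbf r_j$, where

$$\mathbf r_0=\mathbf x+\nu\boldsymbol\delta_0,\qquad \mathbf r_j=\mathbf x-\mathbf x^j+\nu\boldsymbol\delta_0+\omega_j\boldsymbol\delta_j\quad(j\ge1).$$

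These vectors are linearly independent. Let $\mathcal V_t$ be the span of $\mathbf r_0,\dots,\mathbf r_t$. Write the QR factorization $[\mathbf r_0,\dots,\mathbf r_t]=\Phi U$, where $\Phi$ has columns $\boldsymbol\phi_j$. Put

$$\boldsymbol\psi=U^{-\top}\mathbf 1,\qquad s_t=\|\boldsymbol\psi\|^2,\qquad\mathbf c=\boldsymbol\psi/s_t,\qquad\sigma_t=(n_0s_t)^{-1/2}.$$

The entry $\psi_j$ depends only on $\mathbf r_0,\dots,\mathbf r_j$, so $\sigma_t$ is nonincreasing. The vector $\Phi\mathbf c$ is the point of least norm in the affine hull of $\mathbf r_0,\dots,\mathbf r_t$. Hence

$$\nu^2\le n_0\sigma_t^2\le\|\mathbf r_t\|^2,\qquad n_0\sigma_0^2=\|\mathbf r_0\|^2.\tag{4}$$

*Conditioning.* Let $\mathbf q_j$ be the columns of $Q$. We reveal in turn $\bar A_*\boldsymbol\phi_0$, $\bar A_*^\top\mathbf q_0$, block $0$, $\bar A_*\boldsymbol\phi_1$, $\bar A_*^\top\mathbf q_1$, block $1$, and so on. Let $\mathcal F_j$ be the information available just before $\bar A_*\boldsymbol\phi_j$ is revealed. It determines $\mathbf r_j$, $\boldsymbol\phi_j$ and $\psi_j$.

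Given $\mathcal F_j$, the part of $\bar A_*$ that maps $\mathcal V_{j-1}^\perp$ to $\{\mathbf q_0,\dots,\mathbf q_{j-1}\}^\perp$ is still standard Gaussian. Moreover, $\mathbf q_j$ is the normalized image of $\boldsymbol\phi_j$ under this part. So $\bar A_*^\top\mathbf q_j$ has component zero in $\mathcal V_{j-1}$, a $\chi_{n_0-j}$ component along $\boldsymbol\phi_j$, and an independent standard Gaussian component in $\mathcal V_j^\perp$. Complete the last component by an auxiliary standard Gaussian vector in $\mathcal V_j$, which we include in $\mathcal F_{j+1}$. We obtain

$$\bar A_*^\top\mathbf q_j=\sqrt{n_0}\,\boldsymbol\phi_j+\mathbf g_j+\mathbf h_j.\tag{5}$$

Here $\mathbf g_j$ is standard Gaussian and independent of $\mathcal F_j$. The remainder $\mathbf h_j$ lies in $\mathcal V_j$ and has norm $O(\sqrt{\log k})$ with probability $1-O(1/k)$.

Each $\psi_j$ is determined before $\mathbf g_j$ is drawn. By inserting Brownian bridges, we get a Brownian motion $\mathbf B$ with independent coordinates such that

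$$\sum_{j\le t}\psi_j\mathbf g_j=\mathbf B(s_t)\quad\text{for all }t\le t_*.$$

*A good event.* Cover the deterministic interval $[s_0,k^{2t_*}s_0]$ by a geometric grid with ratio $1+\log^{-10}k$. The grid has $O(\log^{12}k)$ points, and $N=N_L(\mathbf x)$ is a deterministic set of size $k^{O(1)}$. By union bounds, the following hold with probability $1-o(1)$.

- For each grid point $s$, the event of Definition 2 holds for the signal $\sqrt{n_0s}\,\mathbf x$ and the noise $\mathbf B(s)/\sqrt s$.
- For each $v\in N$, the function $B_v(s)/\sqrt s$ varies by $O(\log^{-4.5}k)$ on each grid cell.
- All $\|\mathbf h_j\|$, and all entries of the $\mathbf g_j$ on $N$, are $O(\sqrt{\log k})$.
- In every round, $\hat U=U_1U$ with $\|U_1-I\|=\tilde O(k^{-1/2})$.

For the last item, note that block $t$ is independent of $\Phi$. So $U_1$ is the triangular factor of a normalized $m\times(t+1)$ Gaussian matrix.

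We work on this event. Since $\hat{\boldsymbol\psi}=U_1^{-\top}\boldsymbol\psi$, the estimates $\hat{\mathbf c}$ and $\hat\sigma_t$ have relative error $\tilde O(k^{-1/2})$. Also $\sum_j\beta_j=1$ and $\sum_j\beta_j\mathbf r_j=\Phi U_1^{-1}\hat{\mathbf c}$. By (5), on the coordinates of the tree,

$$\mathbf u=\mathbf x+\frac1{\sqrt{n_0}}\sum_j\hat c_j\mathbf g_j+\mathbf e,\qquad \mathbf e=\Phi(I-U_1^{-1})\hat{\mathbf c}+\frac1{\sqrt{n_0}}\sum_j\hat c_j\mathbf h_j.\tag{6}$$

Thus $\mathbf e\in\mathcal V_t$ and $\|\mathbf e\|=\tilde O(\sigma_t)$.

*Induction.* We claim that, for $1\le j\le t_*+1$,

$$\|\mathbf x-\mathbf x^j\|^2\le(R+o(1))k\sigma_{j-1}^2,\qquad\|\mathbf x-\mathbf x^j\|_\infty=\tilde O(\sigma_{j-1}).\tag{7}$$

Assume this for $1\le j\le t$. By (4), $\|\mathbf r_j\|=O(\omega_j\log k)$ for these $j$. For any $\mathbf w=\sum_{j\le t}\lambda_j\mathbf r_j$, the coordinates $\boldsymbol\delta_j$ and the triangle inequality give

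$$|\lambda_j|\le\|\mathbf w\|/\omega_j\quad(j\ge1),\qquad|\lambda_0|\,\|\mathbf r_0\|=O(\|\mathbf w\|\log^2k).\tag{8}$$

First take $\mathbf w=\Phi\mathbf c$, whose coefficients sum to one. For $t\ge1$, (8) gives $1=\tilde O(\sigma_t/\sigma_{t-1})$, so $\sigma_t\ge\sigma_{t-1}/k$. Therefore $s_t$ stays in the range of the grid.

Next take $\mathbf w=\mathbf e$. On the tree, $\mathbf e$ equals $\lambda_0\mathbf x$ plus a vector of sup-norm $\tilde O(\sigma_t/\sqrt k)$. Here $\|\lambda_0\mathbf x\|=\tilde O(\sigma_t)$ and $\lambda_0=\tilde O(k^{-1/2})$. It follows from (6) that, on $N$,

$$\mathbf u/\hat\sigma_t=(1+\lambda_0)\mathbf x/\hat\sigma_t+\mathbf B(s_t)/\sqrt{s_t}+\tilde O(k^{-1/2}).$$

So $((1+\lambda_0)\mathbf x/\hat\sigma_t,\ \mathbf u/\hat\sigma_t)$ is admissible at the grid point nearest to $s_t$. Definition 2 and the bound on $\|\lambda_0\mathbf x\|$ give (7) for $j=t+1$. The bound on $\|\lambda_0\mathbf x\|$ does not use the sup-norm part of (7), so the logarithmic factors do not accumulate over the rounds.

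Finally, (4) and (7) give

$$n_0\sigma_{t+1}^2\le\nu^2+(R+o(1))k\sigma_t^2,\qquad n_0=(\alpha-o(1))k.$$

This recursion contracts because $R<\alpha$. After $O(\log k)$ rounds, (7) yields (3), with any $C>R/(\alpha-R)$. $\square$

## 3 Denoising a Max-Heap from the Root

The key operation in Aida is the denoiser. We construct one called Atdf (A Top-Down Filter), which accumulates evidence along each path and abandons a path when the evidence is too weak.

Fix $\rho>\sqrt{2\log b}$ and $\kappa\in\{0,1\}$. Put $\vartheta=be^{-\rho^2/2}<1$ and $K=(\kappa+1/\rho)^2$.

**Definition 3.** *Let $v=v_1,v_2,\dots,v_h$ be the path from $v$ to the root. For a window length $M\le\infty$, define $W_v^M$ by*

$$\frac1{W^M_v}=\sum_{j=1}^{\min\{M,h\}}e^{-\rho Y_j(v)},\qquad Y_j(v)=\sum_{i\le j}(u_{v_i}-\rho).\tag{9}$$

*With any $W>0$, we associate*

$$\pi=\frac W{1+W},\qquad\ell=\frac{\log(1+W)}\rho,\qquad D=-\frac{\log\pi}\rho,\qquad f=\ell+\kappa\pi.$$

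*These quantities carry the same indices as $W$. We omit the superscript when $M=\infty$.*

The number $f_v$ is our estimate of $x_v$. If $w$ is the parent of $v$, then

$$W^M_v=e^{\rho(u_v-\rho)}\pi_w^{M-1},\qquad \ell^M_v-D^M_v=u_v-\rho-D_w^{M-1}.\tag{10}$$

Here $\pi=1$ for an empty window and above the root. Shortening the window can only increase $W$. The inequality $\log(1+W)\le W/\sqrt{1+W}$, applied to $W$ and $1/W$, gives the first two bounds below, and the third is elementary:

$$f^2\le K(W-\pi),\qquad\ell D\le\frac1{2\rho^2},\qquad\pi D\le\frac1{e\rho}.\tag{11}$$

We first bound the risk at one node. The extra term $K\pi_v$ will pay for all false discoveries in the zero subtrees attached to $v$.

**Lemma 1.** *Let $\mathbf x\in P$ and $\mathbf u=\mathbf x+\mathbf g$. For every node $v$,*

$$\mathbb E\big[(f_v-x_v)^2+K\pi_v\big]\le\rho^2+\Delta,$$

*where $\Delta=0$ if $\kappa=1$ and $\rho\ge2.884$, and $\Delta=1+3/(2\rho^2)$ if $\kappa=0$.*

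**Proof:** Write $x=x_v$, and let $w$ be the parent of $v$. By the heap order, the increments of $Y_j(v)$ have means no larger than those of $Y_j(w)$. The sum (9) also has one more term at $v$. Hence $W_v$ is stochastically smaller than $W_w$, and $\mathbb ED_v\ge\mathbb ED_w$. The last inequality is trivial at the root. By (10),

$$\mathbb E\ell_v\ge x-\rho.\tag{12}$$

Given $D_w$, the variable $Z=\rho^{-1}\log W_v$ is $\mathcal N(\mu,1)$ with $\mu=x-\rho-D_w\le x-\rho$. Write $\mathbb E_\mu$ for this conditional law, and set

$$J(x,\mu)=\mathbb E_\mu\big[2xf-f^2-K\pi-(x+\rho)\ell\big].$$

Then

$$\mathbb E_\mu\big[(f-x)^2+K\pi\big]=x^2-(x+\rho)\mathbb E_\mu\ell-J(x,\mu).\tag{13}$$

We claim that

$$J(x,\mu)\ge-\Delta\quad\text{whenever }x\ge\rho+\max\{\mu,0\}.\tag{14}$$

As $2f\ge\ell$, the function $J$ increases with $x$. It suffices to treat $x=\rho+\max\{\mu,0\}$.

First let $\mu\ge0$. Write $Z=\mu+g$, so that $\ell-\mu=g+D$. Expanding $f=\ell+\kappa\pi$ gives

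$$J(\rho+\mu,\mu)=\mathbb E_\mu\big[(2\rho\kappa-K)\pi-\kappa^2\pi^2-(\ell+2\kappa\pi)(g+D)\big].$$

Gaussian integration by parts gives $\mathbb E_\mu[\ell g]=\mathbb E_\mu\pi$ and

$$I:=\mathbb E_\mu[\pi g]=\rho\,\mathbb E_\mu[\pi(1-\pi)].$$

Note that $I\le\mathbb E\max\{g,0\}<0.399$. We arrive at

$$J(\rho+\mu,\mu)=(2\rho\kappa-\kappa^2-K-1)\mathbb E_\mu\pi-(2\kappa-\kappa^2/\rho)I-\mathbb E_\mu[\ell D]-2\kappa\mathbb E_\mu[\pi D].$$

For $\kappa=0$, this is at least $-1-3/(2\rho^2)$ by (11). For $\kappa=1$ and $\rho\ge2.884$, the first coefficient is positive, and $\mathbb E_\mu\pi\ge1/2$. So (11) gives

$$J(\rho+\mu,\mu)\ge\rho-2.298-\frac{1.337}\rho-\frac1{\rho^2}.$$

The right side increases with $\rho$. At $\rho=2.884$, it exceeds $0.586-0.464-0.121>0$.

Next let $\mu<0$. We have $J(\rho,\mu)=\mathbb E_\mu[\pi\,(2\rho\kappa-K-f^2/\pi)]$. The function $f^2/\pi=\pi(\ell/\pi+\kappa)^2$ increases with $Z$. The densities proportional to $\pi(z)e^{-(z-\mu)^2/2}$ have a monotone likelihood ratio in $\mu$. Therefore $J(\rho,\mu)/\mathbb E_\mu\pi$ is nonincreasing in $\mu$, and

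$$J(\rho,\mu)\ge\frac{\mathbb E_\mu\pi}{\mathbb E_0\pi}\,J(\rho,0)\ge-\Delta.$$

This proves (14).

If $x\ge\rho$, we average (13) over $D_w$ and apply (12) and (14). The result is at most $x^2-(x+\rho)(x-\rho)+\Delta=\rho^2+\Delta$.

If $x<\rho$, then $\mu<0$. For fixed $\mu$, the left side of (13) is convex in $x$, so we check $x=\rho$ and $x=0$. At $x=\rho$, it is at most $\rho^2+\Delta$ by (14). At $x=0$, it is at most $\mathbb E_0[f^2+K\pi]$. For $\kappa=0$, this equals $-J(\rho,0)\le\Delta$. For $\kappa=1$, we have $f\le\max\{Z,0\}+5/4$ and $K<2$, so it is below $6<\rho^2$. $\square$

**Lemma 2.** *Run the recursion (10), with $M=\infty$, on a subtree where $\mathbf u=\mathbf g$, starting from a value $\pi_0\le1$ above its root. The sum $\Theta$ of $f_v^2$ over the subtree satisfies $\mathbb E\Theta\le K\pi_0/b$ and $\mathbb E\Theta^2\le C$.*

**Proof:** Let $a_j$ and $a_j'$ be the expected sums of $W$ and of $\pi$ over level $j$ of the subtree. Since $\mathbb Ee^{\rho(g-\rho)}=\vartheta/b$, we have $a_1\le\pi_0/b$ and $a_{j+1}\le\vartheta a_j'\le\vartheta a_j$. By (11),

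$$\mathbb E\Theta\le K\sum_j(a_j-a_j')\le K\sum_j(a_j-a_{j+1})\le K\pi_0/b.$$

For the second moment, group the pairs of nodes by their lowest common ancestor $v$, and apply the first bound to the child subtrees of $v$. This gives $\mathbb E\Theta^2\le\sum_v\mathbb E(f_v^2+K\pi_v)^2$. Since $(f^2+K\pi)^2\le CW$, the sum is at most $C\sum_ja_j\le C$. $\square$

Algorithm 2 is a local version of the filter. Its second output rule is for thin vectors.

---

**Algorithm 2** A Top-Down Filter: Atdf

**Input:** access to $\mathbf u$, a constant $C_1$, and $L=\lceil C_2\log k\rceil$
**Output:** $\eta(\mathbf u)$, whose entries are zero unless set below

1. Visit the root. Whenever a visited node $v$ has $\pi_v^L\ge k^{-C_1}$, visit its children. Return $0$ if more than $kb^{L+1}$ nodes are visited.
2. *General rule:* set $\eta_v=f_v^L$ at every visited node.
3. *Thin rule (in place of Step 2):* call $v$ a *core* node if it has a visited descendant $L$ levels below it. Set $\eta_v=u_v$ at core nodes, and at visited nodes with $u_v>\log k$.

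---

For the analysis, fix an integer $L_0$ and put $\theta=1/L_0$. Let $S$ be the support of $\mathbf x$, and let $N=N_L(\mathbf x)$. Call $v\in S$ *weak* if $v_{L_0}$ exists and $x_{v_{L_0}}<\rho+\theta$. Call it *strong* otherwise. Ancestors of strong nodes are strong, and so are all nodes with $x_v\ge\rho+\theta$.

Put $G_j(v)=\sum_{i\le j}g_{v_i}$ and $\Gamma_v=\max_{j\ge0}(-G_j(v)-\theta j/2)$. The exponential martingale bound gives $\Pr(\Gamma_v>t)\le e^{-\theta t}$. For a strong node and the input $\mathbf x+\mathbf g$, we have $Y_j(v)\ge\theta j-C+G_j(v)$. Therefore

$$D_v^M\le\Gamma_v+C\quad\text{for every window }M.\tag{15}$$

**Lemma 3.** *There are $C_1$ and $C_2$ such that, with probability $1-O(1/k)$, the following hold for all admissible pairs $(\mathbf x',\mathbf u)$.*

1. *$\max_N|g_v|=O(\sqrt{\log k})$ and $\max_S\Gamma_v=O(\log k)$.*
2. *Atdf visits every strong node, and no node outside $N$.*
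3. *Uniformly on $S$, $f_v^L(\mathbf u)-x_v'=f_v^L(\mathbf x+\mathbf g)-x_v+o(1)$.*
4. *Uniformly over $v\in N$ with $x_v\le\log^2k$, $f_v^L(\mathbf u)=(1+o(1))f_v^L(\mathbf x+\mathbf g)$.*

**Proof:** Take $C_1=2\rho/\theta+1$. Take $C_2\ge1$ so large that $\vartheta^{L/2}\le k^{-C_1-2}$. Item 1 follows from union bounds, which give $\Gamma_v\le(2/\theta)\log k$ on $S$.

We compare the inputs $\mathbf u$ and $\mathbf x+\mathbf g$ in the formula $1/\pi_v^M=1+\sum_je^{-\rho Y_j(v)}$, for $v\in N$ and $M\le L$. If $x_{v_j}\le\log^2k$, then the same holds at $v_1,\dots,v_j$, and $Y_j(v)$ changes by $O(1/\log k)$. If $x_{v_j}>\log^2k$, then $Y_j(v)\ge\frac13\log^2k$ for both inputs, and these terms sum to $o(1)$. Hence $\pi_v^M$ changes by a factor $1+o(1)$.

If $x_v\le\log^2k$, then by (10) $W_v^L$ also changes by a factor $1+o(1)$. The function $f$ is Lipschitz in $\log W$, and it is increasing and concave in $W$ with $f(0)=0$. This gives items 3 and 4 for these nodes. If $x_v>\log^2k$, then for both inputs $f_v^L$ equals the input at $v$ plus $\kappa-\rho+o(1)$. This completes item 3.

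For item 2, consider the input $\mathbf x+\mathbf g$. By (15), every strong node has $\pi_v^L\ge2k^{-C_1}$. At most $kb^L$ nodes lie at distance $L$ from $S$. At each of them, $\pi_v^L\le e^{\rho Y_L(v)}$, which has mean $(\vartheta/b)^L$. By Markov's inequality, all of them have $\pi_v^L<k^{-C_1}/2$ with probability $1-O(1/k)$. Both conclusions have a margin of a factor $2$, so item 2 holds for $\mathbf u$. $\square$

**Theorem 4.** *In each case of Theorem 1, and for every $R>\alpha_0$, Atdf with suitable parameters is a denoiser of rate $R$ for $\mathcal X$.*

**Proof:** We first treat cases 1 and 3, using the general rule. In case 1, take $\kappa=1$, and note that $\sqrt{2\log64}>2.884$. In case 3, take $\kappa=0$, so that $\Delta<2.1$. Choose $\rho>\sqrt{2\log b}$ and $R'$ with $\rho^2+\Delta<R'<R$. All quantities below refer to the input $\mathbf x+\mathbf g$. Lemma 3 transfers the resulting bounds to all admissible pairs.

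Put $L'=\lfloor\log k/(4\log b)\rfloor\le L/2$. We bound the error by a sum of terms $F_v$, each depending only on the noise at $v_1,\dots,v_{L'}$.

*Nodes outside $S$.* At distance $j\in(L/2,L]$ from $S$, we have $(f_v^L)^2\le Ke^{\rho Y_j(v)}$. The expected total over these nodes is $O(k\vartheta^{L/2})=O(1)$.

Now let $v$ be at distance at most $L/2$ from its nearest ancestor $w\in S$. By (10), $f_v^L$ is at most the value given by the recursion of Lemma 2 started from $\pi_w^{L'}$. Given the noise on $S$, the subtrees attached to $S$ are independent, and each $w$ has at most $b$ of them. By Lemma 2 and the inequalities of Chebyshev and Markov, the squared error outside $S$ is at most

$$K\sum_{v\in S}\pi_v^{L'}+k^{2/3}$$

with probability $1-O(k^{-1/3})$. We charge $K\pi_v^{L'}$ to the node $v$.

*Weak nodes.* Here $Y_j(v)\le1+G_j(v)$ for $j\le L_0$. For every window $M\ge L_0$, it follows that

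$$W_v^M\le\bar W_v:=e^\rho\Big/\sum_{j=1}^{L_0}e^{-\rho G_j(v)}.$$

Whether or not $v$ is visited, its squared error plus its charge is at most $F_v:=(\rho+\theta)^2+2K\bar W_v$. A centered Gaussian walk is negative infinitely often, and $\bar W_v\le e^{\rho+\rho g_v}$. So $\mathbb E\bar W_v\to0$ as $L_0\to\infty$. We fix $L_0$ so that $\mathbb EF_v\le R'$.

*Strong nodes.* Put $F_v=(f_v^{L'}-x_v)^2+K\pi_v^{L'}$, and let $w$ be the parent of $v$. By (10) and (15),

$$|f_v^M-x_v|\le|g_v|+\Gamma_w+C\quad\text{for all }M,\tag{16}$$

where $\Gamma_w=0$ at the root. The right side has bounded moments of every order. For $M\ge L'$,

$$1\le\frac{W_v^{L'}}{W_v^M}\le1+\sum_{j>L'}e^{-\rho(Y_j(v)-Y_1(v))}.$$

We have $Y_j-Y_1\ge\theta j-C+G_j-G_1$. Outside an event of probability $\sum_{j>L'}e^{-\theta^2j/8}=O(k^{-c})$, this is at least $\theta j/2-C$ for all $j>L'$. The ratio is then $1+O(k^{-c})$.

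By (16) and the Cauchy–Schwarz inequality, replacing the window $L'$ by $L$ or $\infty$ changes each term of $F_v$ by $O(k^{-c})$ in $L^1$. Lemma 1 therefore gives $\mathbb EF_v\le R'$ for large $k$. By Markov's inequality, the squared errors and charges of the strong nodes sum to at most $\sum F_v+o(k)$, with probability $1-O(k^{-c})$.

*Summation.* Each $F_v$ has bounded variance. It is independent of each other $F_w$, with at most $L'b^{L'}=O(k^{1/3})$ exceptions. Hence $\sum_{v\in S}F_v\le R'k+o(k)$ with probability $1-O(k^{-c})$. This proves the bound on the squared error. The sup-norm bound follows from (16) at strong nodes. At all other nodes, it follows from $x_v<\rho+\theta$ and $0\le f_v^L\le|u_v|+2$.

It remains to treat case 2, using the thin rule. Choose $\rho$ and $\theta$ with $(\rho+\theta)^2<R$, and work on the event of Lemma 3. No node outside $N$ is visited, so the core lies in $S$, and the output vanishes outside $S$.

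The core is closed under taking ancestors. It is therefore determined by a prefix of each root-to-leaf path of $S$, which leaves at most $(k+1)^{k/\log^4k}=e^{o(k)}$ possibilities. By the chi-square tail bound and a union bound, the squared error on the core is at most its size plus $o(k)$, with probability $1-O(1/k)$.

A non-core node with $x_v<\rho+\theta$ is estimated by zero, and costs at most $(\rho+\theta)^2+o(1)$. The nodes with $x_v\ge\rho+\theta$ are all visited. They form a rooted subtree with no more leaves than $S$. Those outside the core lie within $L$ levels of a leaf of this subtree, so there are at most $Lk/\log^4k$ of them. Each has error $O(\log k)$, and together they cost $o(k)$.

Since $\rho>1$, the total is at most $((\rho+\theta)^2+o(1))k$. Every individual error is $O(\log k)$. $\square$

**Proof of Theorem 1:** Choose $R\in(\alpha_0,\alpha)$, and combine Theorems 3 and 4. Under the additional assumption on the nonzero entries, (3) shows that the $k$ largest entries of $\hat{\mathbf x}$ contain the support of $\mathbf x$. Since $n>k$, any $k$ columns of $A$ are linearly independent almost surely. Least squares on the selected columns then returns $\mathbf x$. $\square$

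## 4 Lower Bounds

**Optimality of the Threshold** The hard vectors are unions of long random paths. Until an algorithm reaches the lower parts of the paths, those parts act as noise that hides the upper parts.

**Proof of Theorem 2:** We may decrease $\tau$ so that there is a number $\beta$ with $\alpha/(2(1-\tau))<\beta<\log b$. Put

$$m=\lceil k/d\rceil,\qquad H=\lfloor k/m\rfloor,\qquad h_0=1+\lceil\log_bm\rceil,\qquad h=\lfloor\tau H/2\rfloor.$$

For large $k$, we have $\min\{d,k\}/3\le H\le d$. Also $h_0=O(\log k)=o(h)$.

Count the root as level $1$, and fix paths from it to $m$ distinct nodes at level $h_0$. Extend them to level $H$, independently and uniformly at random. Let $\mathbf x$ be the indicator vector of their union. Then $\mathbf x\in P_k$, and its support has $m$ leaves. The *head* of a path consists of its $h$ nodes just below level $h_0$. Its *tail* consists of the nodes below the head. For large $k$, the total number of tail nodes is

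$$k'=m(H-h_0-h)\ge(1-\tau)k.$$

Say that an algorithm *touches* a node if it reads its column or outputs a nonzero entry there. It suffices to show that an algorithm touching at most $q=2e^{c\min\{d,k\}}$ nodes touches a tail with probability $o(1)$.

Form $A^\circ$ by replacing the tail columns of $A$ with independent copies, and keep $\mathbf y$ unchanged. The runs on $(\mathbf y,A)$ and $(\mathbf y,A^\circ)$ agree until a tail is touched, so we may analyze the second run. The matrix $A^\circ$ is independent of the paths. The vector $\mathbf y$ is the sum of its columns at the non-tail support nodes, plus independent Gaussian noise of variance $k'+\nu^2$.

Fix one path. Subtract from $\mathbf y$ the columns at all non-tail support nodes outside the head of this path, and call the result $\mathbf y'$. Thus $\mathbf y'$ is the sum of the $h$ head columns and the noise. Let $\Pr_0$ be the law under which $\mathbf y'$ is replaced by an independent $\mathcal N(0,(h+k'+\nu^2)I)$ vector.

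Under $\Pr_0$, the head is independent of the algorithm's input and is uniform among $b^h$ choices. Let $\mathcal E$ be the event that some touched node lies below the last node of the head. Then $\Pr_0(\mathcal E)\le qb^{-h}$.

Let $\Lambda=d\Pr/d\Pr_0$ and $\zeta=h/(k'+\nu^2)$. Under $\Pr$, each row contributes

$$\tfrac12\log(1+\zeta)+\tfrac12(X_1^2-X_2^2)$$

to $\log\Lambda$, where $X_1,X_2$ are standard Gaussians with squared correlation $1/(1+\zeta)$. For $0<\lambda\le1/2$, this gives

$$\mathbb E\Lambda^\lambda=(1+\zeta)^{n\lambda/2}\Big(1-\frac{\lambda^2\zeta}{1+\zeta}\Big)^{-n/2}\le e^{n\zeta(\lambda/2+\lambda^2)}.$$

We have $n\zeta\le\alpha h/(1-\tau)$. Taking $\lambda$ small, we get $\Pr(\Lambda>e^{\beta h})\le e^{-c'h}$ for some $c'>0$. Hence

$$\Pr(\mathcal E)\le qe^{-(\log b-\beta)h}+e^{-c'h}.$$

For small $c$, this is $e^{-\Omega(h)}$. A union bound over the $m\le k=e^{o(h)}$ paths completes the proof. $\square$

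**Comparison with the Convex Program** The regression experiments in [15] minimize squared loss over $P$ with a very small $\ell_1$ penalty. For noiseless data, the limit of this estimator as the penalty vanishes is described by

$$\min_{\mathbf w\in P}\|\mathbf w\|_1\quad\text{subject to}\quad A\mathbf w=\mathbf y.\tag{17}$$

This program uses all $p$ columns, but it misses the threshold by at least $(1-o(1))k$ samples.

**Proposition 1.** *On a complete $b$-ary tree, let $\mathbf x\in P$ have exactly $k$ nonzero entries, strictly decreasing along the edges of its support. Suppose that the support avoids the last $H$ levels, where $H\to\infty$. If $\nu=0$ and $n\le\alpha k$ for a fixed $\alpha<1+2\log b$, then with probability $1-o(1)$, $\mathbf x$ is not the unique solution of (17).*

**Proof:** Let $\mathcal D$ be the cone of vectors $\mathbf z$ with $\mathbf 1^\top\mathbf z=0$ that are nonnegative max-heaps on each subtree attached to $S$. A nonzero $\mathbf z\in\mathcal D\cap\ker A$ gives a feasible point $\mathbf x+\varepsilon\mathbf z$ with the same objective value, for small $\varepsilon>0$.

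Put $\delta=\mathbb E(\sup_{\mathbf z\in\mathcal D,\|\mathbf z\|\le1}\langle\mathbf g,\mathbf z\rangle)^2$. By [1, Theorem 7.1], if $n\le\delta-\lambda$ with $\lambda>0$, such a $\mathbf z$ exists with probability at least $1-4\exp(-\lambda^2/(8\delta+8\lambda))$. So it suffices to show that $\delta\ge(1+a^2-o(1))k$, where $a=\sqrt{2\log b}$.

There are $(b-1)k+1\ge k$ attached subtrees. In each of $k$ of them, choose the path of $H$ nodes from its root that maximizes the sum of $\mathbf g$. By the law of large numbers for the maximum of a branching random walk [7] and Gaussian concentration, this sum has mean $(a-o(1))H$ and variance at most $H$.

Set $z_v=a/H$ on these paths. On $S$, set $z_v=g_v-\bar g-a$, where $\bar g$ is the mean of $\mathbf g$ over $S$. Set $z_v=0$ elsewhere. Then $\mathbf z\in\mathcal D$, and both $\langle\mathbf g,\mathbf z\rangle/k$ and $\|\mathbf z\|^2/k$ tend to $1+a^2$ in probability. The bound on $\delta$ follows. $\square$

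## 5 Conclusion

We have shown that, for Gaussian designs and sufficiently deep trees, $2k\log b$ is the sample threshold for recovering a $k$-sparse nonnegative max-heap in time polynomial in $k$ alone. This holds for all supports when $b\ge64$, and for thin supports when $b\ge2$. Theorem 1 also applies to a rooted acyclic hierarchy of out-degree at most $b$, provided that the coefficients are nonincreasing along every edge and a spanning tree can be navigated locally.

Three limitations remain. First, for general supports and $2\le b<64$, the constant is only known to lie in $[2\log b,\ 2\log b+2.1]$. By Theorem 3, denoisers with rates approaching $2\log b$ would close this gap. Second, the exponent in our running time grows as $\alpha$ approaches the threshold. Third, Theorem 2 bounds the number of features touched, so it does not exclude algorithms that work below the threshold in time polynomial in $p$.
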